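# How Fast Must Staleness Weights Decay? An Exact Criterion for Asynchronous Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous Federated Learning (FL) discounts a model that is $d$ epochs old by a staleness function $s(d)$, usually chosen by experiment. We ask which staleness functions let a single learning rate work for all delays, all network sizes and all smooth losses. For the three-tier Async-HFL algorithm, and for FedAsync as a special case, this is possible if and only if $\sum_d d^2s(d)^2<\infty$. Polynomial weights therefore need an exponent strictly above $3/2$. Under this condition we prove convergence without bounding delays, gradients or the number of gateways. When it fails, every constant learning rate admits a periodic run that contains no stationary point, even with identical data and exact gradients. We also show that staleness weights do not compose across tiers: if gateways accept device models started before their last download, no cloud staleness function works.

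## 1 Introduction

FL in Internet-of-Things networks commonly runs on three tiers: devices, gateways and a cloud. Async-HFL, proposed by Yu et al. [1], makes both aggregating tiers asynchronous. As in FedAsync [2], an aggregator averages each arriving model into its own, with a weight proportional to $s(d)$.

Yu et al. use $s(d)=(d+1)^{-q}$ with $q>0$. Their convergence theorem, however, sets $s\equiv1$, assumes delay bounds $K_c$ and $K_g$, and limits the two mixing weights to $K_c^{-3/2}$ and $K_g^{-3/2}$. It leaves open what the staleness function achieves.

The networks that motivate Async-HFL impose three requirements:

- **(R1) Unknown delays:** stragglers may return arbitrarily late.
- **(R2) Unknown scale:** any number of gateways may be working at once.
- **(R3) Non-convex losses:** the trained models are neural networks.

In this paper, we determine which staleness functions meet (R1)–(R3) without retuning. Our contributions are the following.

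- If $\sum_d d^2s(d)^2<\infty$, Async-HFL converges under arbitrary delays, for all mixing weights below one (Theorem 1).
- If the sum diverges, every constant learning rate fails on some planar loss, under a periodic schedule with bounded delays (Theorem 2).
- For staleness at most $K$ and small cloud weight $\alpha$, we find the critical learning rate up to an absolute constant (Theorem 3). For $s\equiv1$, this relaxes $\alpha\le K_c^{-3/2}$ to the optimal order $1/K_c$.
- Accepting late device models after a gateway download defeats every cloud staleness function, already with two gateways (Theorem 4).

**Relationship with other FL research:** The results concern the aggregation rule. With exact gradients, the guarantees hold for every device selection and device-gateway association policy.

Sections 2 and 3 cover earlier work and the model. Section 4 explains the exponent informally, Section 5 states the results, and Section 6 applies them. Proofs are in the appendices.

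## 2 Related Work

**Asynchronous FL.** The non-convex analyses of model mixing in [1, 2] assume bounded delays and gradients. Delay-free parameters are known for related averaging methods on convex problems [3, 4].

**Asynchronous gradient methods.** A different update rule adds a stale gradient to the current model. It tolerates arbitrary delays when step sizes use the number of workers [5, 6] or the history of past step sizes [7]; see [8, 9] for recent results. The closest negative result is due to Wu et al. [7], who show that gradient steps of size $c/(d+b)$ can diverge on a quadratic. Model mixing also pulls the iterate back toward the stale model, and this pull carries no factor of the learning rate. We know of no earlier necessary and sufficient condition for it under (R1)–(R3).

**Hierarchical FL.** Wang and Wang [10] weight updates at intermediate aggregators by the central server's clock. Mitra and Ulukus [11] obtain a probabilistic guarantee for a bounded number of clusters.

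*Table 1: The closest guarantees.*

| Work | Update | Loss | Needs |
|---|---|---|---|
| [1, 2] | model mixing | non-convex | delay and gradient bounds |
| [3, 4] | iterate averaging | convex | no delay information |
| [5, 6] | gradient step | non-convex | number of workers |
| [7] | gradient step | non-convex | past step sizes |
| This paper | model mixing | non-convex | $\sum d^2s(d)^2<\infty$, also necessary |

**Techniques.** The limiting weights and virtual iterates in our upper bound follow [12]. Grouping steps into blocks and subtracting a filtered noise process are standard in stochastic approximation. The sharp condition comes from the Hardy–Littlewood maximal inequality [13]. Rotationally symmetric planar cycles were used against the heavy-ball method in [15].

## 3 Background

### 3.1 Learning Model

Device $i$ has loss $L^i$, and the global loss is $f=\frac1N\sum_iL^i$. Given a model $x$, a device takes $E$ stochastic gradient steps of size $\gamma$ on $L^i+\frac\rho2\|\cdot-x\|^2$, starting at $x$. We assume $0\le\gamma\rho\le1$.

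### 3.2 System Model

A *staleness function* is a nonincreasing map $s:\{1,2,\dots\}\to[0,1]$ with $s(1)=1$. Any other positive value of $s(1)$ can be absorbed into the mixing weight. The cloud uses $s$ and a weight $\alpha\in(0,1)$. Gateways use a staleness function $s_g$ and a weight $\beta\in(0,1]$.

A gateway *round* starts from a downloaded cloud model and has $Z$ epochs. In epoch $z$, the gateway receives a device model trained from its own model of epoch $\zeta<z$, and mixes it in with weight $\beta s_g(z-\zeta)$. It uploads its last model.

In cloud epoch $h$, an upload $\omega^{new}_h$ arrives from a round that started at $\omega_{\tau_h}$, where $\tau_h<h$. The cloud sets
$$\omega_h=(1-a_h)\omega_{h-1}+a_h\omega_h^{new},\qquad a_h=\alpha s(d_h),\qquad d_h=h-\tau_h .$$
FedAsync is the case $Z=\beta=1$. A *schedule* is any fixed choice of the devices and of the indices $\zeta$ and $\tau_h$. A cloud epoch is *fresh* if it and all epochs of its round have staleness one.

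### 3.3 Effective Step Sizes

An upload equals its starting model minus a nonnegative combination of gradient evaluations. Let $\theta_h$ be the sum of the coefficients. It is determined by the schedule and the parameters, and Lemma 1 shows $\eta/Z\le\theta_h\le\eta$.

*Table 2: Notation.*

| Symbol | Meaning |
|---|---|
| $\eta=Z\beta\gamma\sum_{e=0}^{E-1}(1-\gamma\rho)^e$ | step of a fresh round |
| $\bar\eta=\gamma E(1+\beta Z)$ | bound on all steps within a round |
| $t_h=a_h\theta_h$, $\;T_H=\sum_{h\le H}t_h$ | cloud step and total step |
| $\Lambda_K=\sum_{d\le K}d^2s(d)^2$ | partial sums of the criterion |

The letters $c$ and $C$ denote small and large positive absolute constants.

## 4 A Motivating Study

The following calculation is heuristic and is not used in the proofs. Suppose $d$ fresh epochs move the model a distance $D$. The loss falls by about $D^2/(\alpha\eta d)$.

Now let $d$ stragglers launched during that run return. Together they pull the model back by about $\alpha d\,s(d)D$. If the path has just turned a corner, the model lands beside its old track. There an $L$-smooth loss can be higher by about $L(\alpha d\,s(d)D)^2$. The rise exceeds the descent when $\alpha^3\eta L\,d^3s(d)^2\gg1$, which gives the exponent $3/2$.

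Pulls at different dyadic scales of $d$ can be made to add before they are squared. Optimizing the distance covered at each scale replaces $d^3s(d)^2$ by its sum over scales, which is comparable to $\Lambda_K$.

## 5 Staleness Function Design

### 5.1 Convergence Analysis

**Assumption 1 (Smoothness).** $\nabla f$ is $L$-Lipschitz and $f\ge f^*>-\infty$.

**Assumption 2 (Heterogeneity and noise).** $\|\nabla L^i-\nabla f\|\le\delta$ everywhere. Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$.

**Assumption 3 (Self-contained rounds).** A gateway merges only device models started in its current round.

Assumption 3 is implicit in the analysis of [1].

**Theorem 1.** *Suppose $\Lambda_\infty<\infty$, and let $\Pi=\prod_{d\ge2}(1-\alpha s(d))>0$. There is $\varepsilon_0>0$, depending only on $\alpha$ and $s$, with the following property. Under Assumptions 1–3, if $\bar\eta L\le\varepsilon_0$, then for every schedule and every $H$,*
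$$\min_{h<H}\mathbb E\|\nabla f(\omega_h)\|^2\le\frac C\Pi\left(\frac{f(\omega_0)-f^*}{T_H}+\delta^2+\bar\eta L\sigma^2\right).\tag{1}$$

If half of the epochs have staleness at most $\bar d$, then $T_H\ge\alpha\eta Hs(\bar d)/(2Z)$, however late the others are. For fixed $\bar d$ with $s(\bar d)>0$, taking $\gamma\propto H^{-1/2}$ gives the bound $O(H^{-1/2}+\delta^2)$.

The term $\delta^2$ is unavoidable. Take two devices with losses $\frac L2\omega^2\pm\delta\omega$, start at the minimizer of one, and let only that device report.

### 5.2 Necessity

We say the algorithm *admits a cycle* if there are a compactly supported $L$-smooth loss on $\mathbb R^2$, an initial model and a periodic schedule for which the following holds. All devices use exact gradients of this loss. Staleness is bounded and every period contains fresh epochs. The cloud models are periodic, and none is stationary.

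In a cycle the left side of (1) is bounded away from zero, while the bracket on the right tends to zero.

**Theorem 2.** *Suppose $\Lambda_\infty=\infty$. For all $\alpha,\beta,\gamma,\rho,Z,E,s_g$ and $L>0$, the algorithm admits a cycle that satisfies Assumption 3.*

Call $s$ *safe* if some learning rate yields a bound of the form (1) under Assumptions 1–3, for all losses and schedules. Theorems 1 and 2 give
$$s\text{ is safe}\iff\sum_{d\ge1}d^2s(d)^2<\infty .$$

The partial sums govern the case of bounded staleness.

**Theorem 3.** *Let Assumptions 1–3 hold, and suppose $\alpha\sum_{d\le K}s(d)\le c$ and $\bar\eta L\le c$.*

*(a) If $\alpha^3\eta L\Lambda_K\le c$, then (1) holds with $C$ in place of $C/\Pi$ for every schedule with $d_h\le K$.*

*(b) If $\alpha^3\eta L\Lambda_K\ge C$, the algorithm admits a cycle with $d_h\le K$.*

### 5.3 Staleness Across Tiers

In the pseudocode of [1], a device upload carries only its gateway timestamp. Suppose a gateway also accepts models started in its previous round, and weights them by its own epoch counter. The counter may restart in each round. It may also keep running, in which case we assume $s_g(Z+1)>0$.

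**Theorem 4.** *With this gateway rule, the algorithm admits a cycle for every cloud staleness function $s$ and all $\alpha,\beta,\gamma,\rho,Z,E$ and $L>0$. Two gateways and $Z+2$ devices suffice.*

This includes a cloud that discards every upload with $d_h>1$. A slow gateway's counter barely advances while the cloud moves on, so a very old device model can look recent at both tiers. Enforcing Assumption 3 only requires tagging each device job with its round.

## 6 Evaluation

We evaluate the criterion analytically on common choices.

*Table 3: Staleness functions, up to normalization.*

| $s(d)$ | Growth of $\Lambda_K$ | Safe |
|---|---|---|
| constant | $K^3$ | no |
| $(d+1)^{-q}$ with $q<3/2$, such as $q=1/2$ in [2] | $K^{3-2q}$ | no |
| hinge function of [2] | $K$ | no |
| $(d+1)^{-3/2}$ | $\log K$ | no |
| $d^{-3/2}(1+\ln d)^{-p}$, $p>0$ | bounded iff $p>1/2$ | iff $p>1/2$ |
| $q>3/2$, exponential decay, hard cutoff | bounded | yes |

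**Constant weights.** Let $s\equiv1$, $\alpha\le1/2$ and $\bar\eta L\le c$. Theorem 3(a) applies when $\alpha\le c/K_c$, with no condition linking $\beta$ to $K_g$. Appendix B.2 gives a cycle when $\alpha\ge C/(\eta LK_c)$. At a fixed learning rate, $1/K_c$ is therefore the correct order.

**The cost of safety.** By monotonicity, every safe function satisfies $s(d)=o(d^{-3/2})$. If $G$ gateways report in turn, one sweep has total step at most $\alpha\eta Gs(G)=o(G^{-1/2})$. A safe rule thus takes a vanishing step per sweep as the network grows.

**Scope.** The cycles are worst-case constructions. We do not claim that they attract nearby runs or arise under random delays. In Theorems 2 and 3(b), the number of gateways may grow with $K$, as (R2) allows.

## 7 Conclusion

A staleness function protects Async-HFL at every delay and scale exactly when $d\,s(d)$ is square-summable. This protection depends on gateways not passing old device models on as new ones. Because safe functions decay so quickly, an efficient rule for large networks must use more information than the staleness count.

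## A Proof of Theorems 1 and 3(a)

We reduce a round to one inexact gradient step. We then treat the cloud as gradient descent perturbed by its own past increments.

### A.1 Device and gateway steps

**Lemma 1 (One round).** *Let $\bar\eta L\le1/8$. Consider a round started at $\omega$, and put $g=\nabla f(\omega)$. Each device or gateway model $p$ in the round is $\omega$ minus a nonnegative combination of gradient evaluations, and*
$$\|p-\omega\|\le2\bar\eta(\|g\|+\delta+\nu_p).$$
*The upload is $\omega-\theta(g+e+\xi)$, where*
$$\eta/Z\le\theta\le\eta,\qquad \|e\|\le\delta+2\bar\eta L(\|g\|+\delta+\nu).$$
*The variables $\nu_p,\nu,\|\xi\|$ have second moment at most $\sigma^2$, and $\xi$ has mean zero given the history at the download. In a fresh round, $\theta=\eta$.*

*Proof.* After $n$ steps from $x$, a device holds $x-\gamma\sum_{l<n}(1-\gamma\rho)^{n-1-l}\hat g_l$, where the $\hat g_l$ are its gradient evaluations. By induction, each model of the round has the form $\omega-\sum_lc_l\hat g_l$ with deterministic $c_l\ge0$. Call $\sum_lc_l$ its mass.

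A full device run adds mass $\lambda=\eta/(\beta Z)\le\gamma E$. With $\beta_z=\beta s_g(z-\zeta)$, the gateway masses satisfy
$$\theta^{(z)}=(1-\beta_z)\theta^{(z-1)}+\beta_z(\theta^{(\zeta)}+\lambda),\qquad\theta^{(1)}=\beta\lambda .$$
Hence $\beta\lambda\le\theta^{(z)}\le z\beta\lambda$, with equality on the right in a fresh round. All device and gateway masses are at most $\bar\eta$.

Let $\hat g_l$ be evaluated at $p_l$ with noise $\xi_l$. Then
$$\|p-\omega\|\le\sum_lc_l\big(\|g\|+\delta+\|\xi_l\|+L\|p_l-\omega\|\big).$$
The first bound follows by induction with $\nu_p=\frac1{2\bar\eta}\sum_lc_l(\|\xi_l\|+\nu_{p_l})$. For the upload, take $\xi=\sum_lc_l\xi_l/\theta$ and $\nu=\sum_lc_l\nu_{p_l}/\theta$. Minkowski's inequality gives the moment bounds. ∎

This lemma does not use the lower bound on $f$.

### A.2 Cloud steps

For a nonincreasing kernel $k(1)\ge k(2)\ge\dots\ge0$, write
$$(k*v)_h=\sum_{m\ge1}k(m)v_{h-m},\qquad \|k\|_*^2=\sum_{m\ge1}m^2k(m)^2 .$$
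Finite sequences are extended by zero. We use two classical inequalities for nonnegative sequences.

- The maximal function $(\mathcal Mv)_h=\sup_{n\ge1}\frac1n\sum_{m=1}^nv_{h-m}$ satisfies $\|\mathcal Mv\|_2\le2\|v\|_2$ [13].
- The dual Hardy inequality states $\sum_{i\ge1}\big(\sum_{m\ge i}k(m)\big)^2\le4\|k\|_*^2$ [14].

**Lemma 2 (Block sums).** *Let $v\ge0$. Partition $\{1,\dots,H\}$ into intervals $J$, and put $V_J=\sum_{h\in J}v_h$. Then*
$$\Big(\sum_J\Big(\sum_{h\in J}(k*v)_h\Big)^2\Big)^{1/2}\le\|k\|_1\|V\|_2+6\|k\|_*\|v\|_2 .$$

*Proof.* Let $J=(a,b]$ and $h=a+i\in J$. The terms of $(k*v)_h$ with $m<i$ involve only indices in $J$. Summed over $h\in J$, they contribute at most $\|k\|_1V_J$.

The other terms total at most $\sum_{m\ge1}k(\max(m,i))v_{h-m}$. This kernel is nonincreasing, so it is a nonnegative combination of averaging kernels. The total is therefore at most $\psi(i)(\mathcal Mv)_h$, where
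$$\psi(i)=ik(i)+\sum_{m>i}k(m),\qquad\|\psi\|_2\le3\|k\|_* .$$
By Cauchy–Schwarz, these terms contribute at most $3\|k\|_*\big(\sum_{h\in J}(\mathcal Mv)_h^2\big)^{1/2}$ to block $J$. Take the $\ell^2$ norm over blocks and apply the maximal inequality. ∎

**Lemma 3 (Descent with memory).** *Given points $z_0,\dots,z_H$, put $v_h=\|z_h-z_{h-1}\|$ and $g_h=\nabla f(z_{h-1})$. Suppose $0\le t_h\le\kappa$, $\delta_h\ge0$, and*
$$\|z_h-z_{h-1}+t_hg_h\|\le t_h\big(\tfrac14\|g_h\|+\delta_h\big)+(k*v)_h.\tag{2}$$
*Suppose also that $\|k\|_1\le c$ and $\kappa L(1+\|k\|_*^2)\le c^2$. With $B=f(z_0)-f^*+\sum_ht_h\delta_h^2$,*
$$\sum_ht_h\|g_h\|^2\le CB,\qquad\|v\|_2^2\le C\kappa B .$$

*Proof.* Rescale so that $L=1$. Put $\mathcal E=\sum t_h\|g_h\|^2$ and $\mathcal N=\sum t_h\delta_h^2$. Split the epochs into consecutive blocks with $T_J=\sum_{h\in J}t_h\in[\frac1{100},\frac1{50}]$, allowing the last block a smaller total. For $J=(a,b]$ define
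$$\Gamma_J=\|\nabla f(z_a)\|,\qquad R_J=\sum_{h\in J}\big(t_h\delta_h+(k*v)_h\big).$$

For $h\in J$ we have $\|g_h-\nabla f(z_a)\|\le V_J$. Summing (2) gives $V_J\le\frac54T_J(\Gamma_J+V_J)+R_J$, so
$$V_J\le2T_J\Gamma_J+2R_J.\tag{3}$$
Summing (2) also gives
$$\|z_b-z_a+T_J\nabla f(z_a)\|\le\tfrac14T_J\Gamma_J+\tfrac54T_JV_J+R_J\le0.3\,T_J\Gamma_J+1.05R_J .$$
By smoothness, each block except the last satisfies
$$f(z_b)-f(z_a)\le-0.7\,T_J\Gamma_J^2+1.05\,\Gamma_JR_J+\tfrac12V_J^2\le-\tfrac1{200}\Gamma_J^2+CR_J^2 .$$
For the last block, use $\Gamma_J^2\le2(f(z_a)-f^*)$. Adding these bounds yields
$$\|\Gamma\|_2^2\le C\big(f(z_0)-f^*+\|R\|_2^2\big).\tag{4}$$

It remains to bound $R$. By (3), both $\|V\|_2$ and $\sqrt{\mathcal E}$ are at most $C(\|\Gamma\|_2+\|R\|_2)$. By (2) and Young's convolution inequality,
$$\|v\|_2\le3\sqrt\kappa\,\big(\sqrt{\mathcal E}+\sqrt{\mathcal N}\big).$$
Lemma 2 and Cauchy–Schwarz now give
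$$\|R\|_2\le\sqrt{\mathcal N}+\|k\|_1\|V\|_2+6\|k\|_*\|v\|_2\le C\sqrt{\mathcal N}+Cc\,(\|\Gamma\|_2+\|R\|_2).$$
For small $c$, this and (4) imply $\|\Gamma\|_2^2+\|R\|_2^2\le CB$. Both claims follow. ∎

**Lemma 4 (All cloud steps).** *Suppose*
$$x_h=(1-a_h)x_{h-1}+a_hx_{\tau_h}-t_h\big(\nabla f(x_{\tau_h})+e_h\big),\qquad\|e_h\|\le\tfrac14\|\nabla f(x_{\tau_h})\|+\delta_h ,$$
*and put $B=f(x_0)-f^*+\sum_ht_h\delta_h^2$. Then $\sum_ht_h\|\nabla f(x_{h-1})\|^2$ is at most $CB$ under the hypotheses of Theorem 3(a), and at most $CB/\Pi$ under those of Theorem 1.*

*Proof.* For the first claim take $z=x$ and $\kappa=\alpha\eta$. The left side of (2) is at most
$$t_h\big(\tfrac14\|g_h\|+\delta_h\big)+\big(a_h+\tfrac54Lt_h\big)\|x_{\tau_h}-x_{h-1}\| .$$
The last term is at most $2\alpha s(d_h)\sum_{m=1}^{d_h-1}v_{h-m}$. So Lemma 3 applies with $k(m)=2\alpha s(m)\mathbf 1_{m\le K}$.

For the second claim this kernel need not be small, so we first remove the short delays. By Cauchy–Schwarz, $\sum_ds(d)<\infty$, and hence $\Pi>0$. Fix an integer $D$, to be chosen later. Put $a_h'=a_h\mathbf 1_{d_h\le D}$ and define $w_h$ by
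$$x_h=(1-a_h')x_{h-1}+a_h'x_{\tau_h}+w_h .$$
Consider the Markov chain that moves from $h$ to $\tau_h$ with probability $a_h'$, and otherwise to $h-1$. Let $P(h,j)$ be the probability that it visits $j$ when started at $h$. Then $x_h=x_0+\sum_{j\ge1}P(h,j)w_j$.

*Mixing.* The chain skips $j$ only by jumping over it from some state $j+i$. Such a jump has probability at most $\alpha s(i+1)$, and choices at different states are independent. Thus $P(h,j)\ge\Pi$ for $h\ge j$.

Put $\varphi(m)=(1-\Pi)^{\lfloor\max(m,0)/D\rfloor}$. We claim that
$$|P(h,j)-P(h',j)|\le\varphi(i-j)\quad\text{whenever }h,h'\ge i.\tag{5}$$
This is trivial for $i-j<D$. Otherwise, the first visited state that is at most $i$ lies in $(i-D,i]$, and it equals $i$ with probability at least $\Pi$. So the oscillation of $P(\cdot,j)$ over states $\ge i$ is at most $1-\Pi$ times its oscillation over states $\ge i-D$. Induction proves (5).

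*Virtual iterates.* Let $\pi_j=P(H,j)\in[\Pi,1]$ and $z_h=x_0+\sum_{j\le h}\pi_jw_j$. Define $v_h$ and $g_h$ from $z$ as in Lemma 3. By (5), for $1\le d\le h$,
$$\max\big(\|x_{h-d}-x_{h-1}\|,\ \|x_{h-d}-z_{h-1}\|\big)\le\frac1\Pi\sum_{m\ge1}\varphi(m-d)v_{h-m}.\tag{6}$$
The definition of $w_h$ gives
$$\|w_h+t_hg_h\|\le t_h\big(\tfrac14\|g_h\|+\delta_h\big)+(a_h-a_h')\|x_{\tau_h}-x_{h-1}\|+\tfrac54Lt_h\|x_{\tau_h}-z_{h-1}\| .$$
Let $\tilde s(d)=\max(s(d),d^{-2})$ and require $2\eta L\le\tilde s(D)$. The last two coefficients then sum to at most $2\tilde s(\max(d_h,D))$. Hence $z$ satisfies (2) with steps $\pi_ht_h$ and the nonincreasing kernel
$$k(m)=\frac2\Pi\sup_{d\ge D}\tilde s(d)\varphi(m-d)\le\frac2\Pi\Big(\tilde s\big(\max(D,\lceil m/2\rceil)\big)+\tilde s(D)\varphi(m/2)\Big).$$
It follows that $\|k\|_*<\infty$ and
$$\|k\|_1\le\frac C{\Pi^2}\Big(D\tilde s(D)+\sum_{d>D}\tilde s(d)\Big).$$
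The right side tends to zero as $D\to\infty$, because $\tilde s$ is monotone and summable.

Choose $D$ so that $\|k\|_1\le c$, and then $\varepsilon_0$ small enough for the requirement above and for Lemma 3. That lemma gives $\sum t_h\|g_h\|^2\le CB/\Pi$ and $\|v\|_2^2\le C\eta B$. Finally, (6) with $d=1$ and Young's inequality give
$$\sum_ht_h\|\nabla f(x_{h-1})-g_h\|^2\le\eta L^2D^2\Pi^{-4}\|v\|_2^2\le B$$
after decreasing $\varepsilon_0$ once more. Both $D$ and $\varepsilon_0$ depend only on $\alpha$ and $s$. ∎

### A.3 Completing the proof

Write the upload at epoch $h$ as in Lemma 1, with variables $\xi_h$ and $\nu_h$. Define $y_0=0$ and
$$y_h=(1-a_h)y_{h-1}+a_h\big((1-\theta_hL)y_{\tau_h}-\theta_h\xi_h\big).$$
The variables $\xi_h$ and $y_{\tau_h}$ are uncorrelated. For $Y=\eta\sigma^2/L$ we have $(1-\theta_hL)^2Y+\theta_h^2\sigma^2\le Y$. Convexity and induction therefore give $\mathbb E\|y_h\|^2\le Y$.

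The sequence $x_h=\omega_h-y_h$ satisfies the hypothesis of Lemma 4 with
$$\delta_h=2\delta+2\bar\eta L\nu_h+3L\|y_{\tau_h}\|,\qquad\mathbb E\delta_h^2\le C(\delta^2+\bar\eta L\sigma^2).$$
Apply that lemma to each sample path, and use $\|\nabla f(\omega_h)\|^2\le2\|\nabla f(x_h)\|^2+2L^2\|y_h\|^2$. Taking expectations and dividing by $T_H$ proves Theorems 1 and 3(a). ∎

## B Proof of Theorems 2, 3(b) and 4

We may assume $\bar\eta L\le1$. In Theorem 3 this is a hypothesis, and in the other two theorems we may decrease $L$.

### B.1 Building a cycle

Fix weights $b_1,\dots,b_n\in[0,1)$ and positive integers $r_1,\dots,r_n$. A *stage* is a run of $4\max_ir_i$ fresh epochs, followed by the $n$ updates
$$\omega\leftarrow(1-b_i)\omega+b_i\omega^{(i)}.$$
Here $\omega^{(i)}$ is a device or gateway model of a self-contained round that was started $4r_i$ epochs before the end of the run. Put
$$Q=\sum_{i,j}b_ib_j\frac{r_ir_j}{r_i+r_j}.$$

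**Lemma 5 (Cycle).** *Suppose $\prod_i(1-b_i)\ge\epsilon>0$, and let $m_*=C\epsilon^{-8}/(\alpha\eta L)$. If $Q\ge m_*$ and every $r_i\ge m_*$, then repeating the stage admits a cycle.*

*Proof.* Let $A=20/\epsilon$, $\mu=L/(C_0A^2)$ and $m=1/(\alpha\eta\mu)$, where $C_0$ is a large absolute constant. Then $2\bar\eta\mu A\le1/5$ and $m\ge1$. For large $C$, the hypotheses give $r_i\ge m$ and $Q\ge9A^2m/\epsilon^4$. With $\ell=\sqrt{mQ}$, the latter says
$$\epsilon^2Q\ge3A\ell.\tag{7}$$

*The loss along one stage.* For $u\in\mathbb R$ define
$$W(u)=\sum_ib_ie^{-u/r_i},\qquad X(u)=\int_u^\infty W,\qquad X_0=X(0).$$
Then $\int_0^\infty W^2=Q$ and $-W/m\le W'<0$. It follows that $Q\ge mW(0)^2/2$, that is, $mW(0)\le\sqrt2\,\ell$.

The map $X$ is a decreasing bijection from $\mathbb R$ onto $(0,\infty)$. Call $u$ the *clock* of the coordinate $x=X(u)$. Define
$$\phi(X(u))=-\frac1{\alpha\eta}\int_u^\infty W^2,\qquad\phi=0\text{ on }(-\infty,0].$$
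For $x>0$ we have $\phi'=-W/(\alpha\eta)<0$ and $\phi''=W'/(\alpha\eta W)\in[-\mu,0]$. So $\phi$ is $\mu$-smooth, with $|\phi(X_0)|=\mu\ell^2$ and $|\phi'(X_0)|\le\sqrt2\mu\ell$. We first run one stage on
$$F(x,y)=\phi(x)-\tfrac\mu2y^2 .$$

*The fresh run.* The algorithm acts on the two coordinates separately. Apply Lemma 1 to each, with smoothness $\mu$ and $\delta=\sigma=0$. At a point with clock $u$ and $y>0$, we obtain three facts.

- A fresh epoch increases $x$ by between $0.9W(u)$ and $1.1W(u)$. It therefore lowers the clock by between $1/2$ and $2$.
- A fresh epoch multiplies $y$ by a fixed factor of at least $1+0.9/m\ge e^{1/(2m)}$.
- Each model of a round started there has first coordinate in $[x,\,x+mW(u)/10]$, and hence clock at least $u-m$. Its second coordinate is within $y/(5A)$ of $y$.

By the intermediate value theorem, we can choose the initial model $p=(x_p,y_p)$, with both coordinates positive, so that the run ends at $(X_0,A\ell)$.

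Consider the model $j$ epochs before the end. Its clock lies in $[j/2,2j]$. If $j\ge2m\ln A$, then $y\le\ell$. Otherwise $X_0-x\le2jW(0)\le4\sqrt2\,\ell\ln A\le A\ell$. So the run stays in the L-shaped set
$$U=\big([x_p,X_0]\times[0,\ell]\big)\cup\big([X_0-A\ell,X_0]\times[0,A\ell]\big).$$
Every gradient used in the stage is evaluated at distance less than $\ell$ from $U$, at a point with $x>0$.

*The late updates.* The stage ends at a point $p'=(x',y')$. This is a convex combination of $(X_0,A\ell)$, with weight at least $\epsilon$, and of the $\omega^{(i)}$, with weights at least $\epsilon b_i$. Each $\omega^{(i)}$ has $y>0$, $x\ge x_p$ and clock at least $2r_i-m\ge r_i$. Since $W$ is decreasing,
$$X_0-x'\ge\epsilon\sum_ib_i\int_0^{r_i}W\ge\epsilon\sum_ib_i\int_0^\infty e^{-u/r_i}W(u)\,du=\epsilon Q .$$
Also $x'-x_p\ge\epsilon(X_0-x_p)\ge\epsilon^2Q$ and $y'\ge\epsilon A\ell$. By (7),
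$$x_p+3A\ell\le x'\le X_0-3A\ell,\qquad y'\ge20\ell.\tag{8}$$

*Closing the orbit.* Let $\mathcal R$ be the quarter turn defined by $\mathcal R(p+(a,b))=p'+(-b,a)$. Then $\mathcal R^4$ is the identity.

By (8), $p$ lies in the first rectangle of $U$, and $U-p\subset[0,\infty)\times[-\ell,A\ell]$. Points of $\mathcal RU$ therefore satisfy $x\le X_0-3A\ell+\ell$ and $y\ge20\ell$. Points of $\mathcal R^2U$ satisfy $y\ge y'+(x'-x_p)-A\ell\ge2A\ell$. Thus the four sets $\mathcal R^iU$ are pairwise more than $4\ell$ apart.

By mollification, choose a smooth $\chi$ with values in $[0,1]$ that equals $1$ within distance $\ell$ of $U$ and vanishes beyond distance $2\ell$, with $\|\nabla\chi\|\le C/\ell$ and $\|\nabla^2\chi\|\le C/\ell^2$. On its support, $|F|\le CA^2\mu\ell^2$ and $\|\nabla F\|\le CA\mu\ell$. The summands of
$$f=\sum_{i=0}^3(\chi F)\circ\mathcal R^{-i}$$
have disjoint supports, so $f$ is $CA^2\mu$-smooth. Choose $C_0$ so that this constant is at most $L/2$.

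The first stage on $f$ agrees with the stage on $F$ and ends at $\mathcal Rp$. The algorithm commutes with isometries, and $f\circ\mathcal R=f$. Each stage is therefore the rotation of the previous one, and the orbit closes after four stages.

*Removing stationary models.* The orbit has finitely many cloud models and evaluation points, and $\nabla f\ne0$ at every evaluation point. At each stationary cloud model, add a small smooth bump with nonzero gradient there, supported away from all the other points. The orbit is unchanged, and sufficiently small bumps keep the loss $L$-smooth. ∎

### B.2 Completing the proofs

Let $\epsilon=(1-\alpha)/2$ and $M=\lceil8m_*\rceil$. We first show that a cycle with staleness at most $K$ exists whenever
$$\alpha^2(\Lambda_K-\Lambda_{9M})\ge500M.\tag{9}$$

One gateway performs the fresh epochs. Another gateway supplies each late update $i$, with $r_i=M+i$. This update has staleness $4M+5i$, so $b_i=\alpha s(4M+5i)$. Take the largest $n$ with $4M+5n\le K$ and $\prod_{i\le n}(1-b_i)\ge\epsilon$. We have
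$$Q\ge\tfrac12\sum_{i,j}b_ib_j\min(r_i,r_j).$$

Suppose the product condition fails at $n+1$. Then $\prod_{i\le n}(1-b_i)<1/2$, so $\sum_ib_i>1/2$ and $Q\ge M/8$.

Otherwise $K\le4M+5n+4$. Each $d\in(9M,K]$ then lies in $[4M+5i,\,4M+5i+4]$ for some $M\le i\le n$, where $d\le13i$ and $\alpha s(d)\le b_i$. Monotonicity of the $b_i$ gives $Q\ge\frac14\sum_ii^2b_i^2$. Hence
$$500M\le\alpha^2(\Lambda_K-\Lambda_{9M})\le845\sum_ii^2b_i^2\le3380\,Q,$$
and again $Q\ge M/8$. In both cases Lemma 5 applies.

**Theorem 2.** If $\Lambda_\infty=\infty$, then (9) holds for large $K$. ∎

**Theorem 3(b).** Here $\alpha\le1/2$, so $M\le C/(\alpha\eta L)$. Monotonicity gives $\alpha d\,s(d)\le1$ for $d\le K$, and thus $\alpha^2\Lambda_j\le j$ for $j\le K$. If $\alpha^3\eta L\Lambda_K$ exceeds a large absolute constant, then $\alpha^2\Lambda_K\ge509M$. This forces $K>9M$ and implies (9). ∎

For the claim in Section 6, take $s\equiv1$ and $\alpha\le1/2$. Since $\alpha M\ge8$, condition (9) holds once $K\ge10M$, which follows from $\alpha\ge C/(\eta LK)$.

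**Theorem 4.** Gateway 1 has one device and performs $4r$ fresh epochs. Gateway 2 downloads the first model of the stage and starts $Z$ slow devices from it. Its remaining device completes the round. That upload reaches the cloud just after the fresh run and receives weight $b_1=\alpha s(4r+1)$.

Gateway 2 then downloads the current model $\omega$. Its $Z$ slow devices now return, all with the same model $\omega^{(2)}$. The new round uploads $(1-\beta')\omega+\beta'\omega^{(2)}$, where $\beta'\in(0,1]$ does not depend on $r$. This upload has cloud staleness one, so it acts as a late update with $b_2=\alpha\beta'$.

We have described a stage with $r_1=r_2=r$, $\epsilon=(1-\alpha)^2$ and $Q\ge b_2^2r/2$. Lemma 5 applies for all large $r$. ∎
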